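\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of the condition number bound for the bilaterally
preconditioned L2-type all-at-once system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time-space fractional Bloch-Torrey equations with a constant diffusion
coefficient, discretized on uniform grids by the L2 formula and fractional
centered differences, lead to a nonsymmetric all-at-once system. Zhao, Gu and Li
[arXiv:2109.06510] showed that a bilateral preconditioner brings its condition
number below $2\sqrt3$ when the time order satisfies $\alpha\in(0,0.3624)$.
We give a short, self-contained proof of this theorem. We first write the
temporal matrix as an integral of terms of the form ``identity minus a
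contraction'', so that no inequality between the L2 weights is needed. We then
show that the preconditioned matrix differs from the identity by less than $1/2$
in the spectral norm. Its condition number is therefore less than $3$ for every
time order $\alpha\in(0,1)$ and every space order $\beta\in(1,2]$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Models of anomalous diffusion are often nonlocal in both time and space, and
their discretizations couple all grid values. A standard example is the
time-space fractional Bloch-Torrey equation
\begin{equation}\label{eq1.1}
\begin{cases}
{}_0^C\mathcal D_t^\alpha u
=\kappa\,\dfrac{\partial^\beta u}{\partial|x|^\beta}+f,
& x\in(x_L,x_R),\ t\in(0,T],\\[4pt]
u(x_L,t)=u(x_R,t)=0,\quad u(x,0)=\phi(x),
\end{cases}
\end{equation}
with a Caputo derivative of order $\alpha\in(0,1)$, a Riesz derivative of order
$\beta\in(1,2]$ and a constant $\kappa>0$. Collecting all time levels in one
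linear system permits a parallel-in-time solution, provided that a good
preconditioner is available.

Lin et al.~\cite{LNZ} introduced a two-sided preconditioner for all-at-once
systems from subdiffusion. Huang et al.~\cite{HLNS} proved that the
$\tau$-preconditioned shifted Gr\"unwald matrix has its spectrum in $(1/2,3/2)$.
Zhao et al.~\cite{ZGL} combined these ideas with the L2 formula of Alikhanov and
Huang \cite{AH} on uniform grids. Their main theorem
\cite[Theorem~3.4]{ZGL} bounds the condition number of the preconditioned matrix
by $2\sqrt3$ for $\alpha\in(0,0.3624)$. Its proof has three parts. First,
Gershgorin's theorem is applied to the symmetric part of the temporal matrix.
This needs a list of sign conditions on the L2 weights, two of which are read
from a plot, and it causes the restriction on $\alpha$. Second, the spatial
estimate of \cite{HLNS} is invoked. Third, the preconditioned matrix is
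multiplied by its transpose, and a chain of Rayleigh quotients is estimated as in
\cite{LNZ}. Later, Lin et al.~\cite{LDH} used the same chain for the L1 formula,
and reached the bound $3$ after rescaling the $\tau$-matrix by $\sqrt3/2$.

Positivity properties of L2 formulas have also been studied in stability theory,
for all $\alpha\in(0,1)$. Alikhanov and Huang \cite[Lemma~2.6]{AH} gave an energy
inequality for the formula used here, and Quan and Wu \cite{QW} treated a
different bilinear form on nonuniform meshes. Both arguments rest on detailed
comparisons of the weights. In view of \cite{AH}, what we offer on the temporal
matrix is a new proof of its positivity, rather than the positivity itself.

In this paper, we replace the first and third parts of the proof in \cite{ZGL}.
For the first, we use a discrete counterpart of Marchaud's form of the fractional
derivative \cite[Section~5.4]{SKM}, which is an integral of $y(t)-y(t-r)$ against
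a positive weight. The L2 formula replaces the shift by $r$ with a quadratically
interpolated shift. That this shift does not increase the Euclidean norm is, up
to one starting value, the classical stability of the Lax--Wendroff and
Beam--Warming schemes \cite{LW,WB}. Positivity then follows from the
Cauchy--Schwarz inequality. For the third part, we subtract the identity from the
preconditioned matrix and factor the difference. The spatial step is the row-sum
calculation of \cite{HLNS,LDH}, which we include in full. The resulting proof
uses only calculus and elementary linear algebra. It gives the bound
$3<2\sqrt3$ for the unmodified preconditioners of \cite{ZGL} and all
$\alpha\in(0,1)$.

Section~\ref{sec2} recalls the scheme and the all-at-once system.
Section~\ref{sec3} defines the preconditioners and contains the proof.
Section~\ref{sec4} concludes.

\section{The L2-type scheme and the all-at-once system}
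\label{sec2}

This section only fixes notation. The scheme and the matrices are those of
\cite{ZGL}.

\subsection{The L2-type scheme}

Fix integers $M,N\ge2$, and take uniform grids with steps $\tau_t=T/M$ and
$h=(x_R-x_L)/N$. We write $\nabla$ for the backward difference,
$\nabla y^j=y^j-y^{j-1}$. With $F(r)=r^{1-\alpha}$, put
\begin{equation}\label{eq2.1}
a_k=F(k+1)-F(k),\qquad
b_k=\int_k^{k+1}F(r)\,dr-\frac{F(k)+F(k+1)}2\qquad(k\ge0).
\end{equation}
Grouped by these weights, the L2 formula of \cite{AH} reads
\begin{equation}\label{eq2.2}
\delta_t^\alpha y^{j+1}=\frac{\tau_t^{-\alpha}}{\Gamma(2-\alpha)}
\left[\sum_{k=0}^{j}a_k\nabla y^{j+1-k}
+\sum_{k=0}^{j-1}b_k\nabla^2y^{j+1-k}+b_j\nabla^2y^2\right]\qquad(j\ge1).
\end{equation}
The fractional centered difference has the weights
\begin{equation}\label{eq2.3}
g_k=\frac{(-1)^k\,\Gamma(1+\beta)}{\Gamma(\beta/2-k+1)\,\Gamma(\beta/2+k+1)}
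\qquad(k\ge0)
\end{equation}
and the matrix $G_\beta=(g_{|i-j|})_{i,j=1}^{N-1}$. Given the starting vectors
$\bm u^0,\bm u^1\in\mathbb R^{N-1}$, the scheme for \eqref{eq1.1} is
\begin{equation}\label{eq2.4}
h^\beta\delta_t^\alpha\bm u^{j+1}+\kappa G_\beta\bm u^{j+1}=h^\beta\bm f^{j+1}
\qquad(1\le j\le M-1).
\end{equation}

\subsection{The all-at-once system}

Let $I_t$ and $I_x$ be the identity matrices of orders $M-1$ and $N-1$, and let
$I=I_x\otimes I_t$. Move the terms containing $\bm u^0$ and $\bm u^1$ to the
right-hand side of \eqref{eq2.4}, and order the unknowns with the time index
running fastest. The coefficient matrix is then
\begin{equation}\label{eq2.5}
\tilde{\mathcal M}=(\kappa G_\beta)\otimes I_t+I_x\otimes A_t,\qquad
A_t=\frac{h^\beta\tau_t^{-\alpha}}{\Gamma(2-\alpha)}\,L .
\end{equation}
To describe $L$, we extend each $\bm v=(v_1,\dots,v_{M-1})^T$ by zero to a
sequence on $\mathbb Z$. Setting $y^0=y^1=0$ and $y^{j+1}=v_j$ in \eqref{eq2.2}
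gives
\begin{equation}\label{eq2.6}
(L\bm v)_j=\sum_{k\ge0}\left(a_k\nabla v_{j-k}+b_k\nabla^2v_{j-k}\right)+b_jv_1
\qquad(1\le j\le M-1).
\end{equation}
In other words, $L$ is lower triangular with
$L_{j\ell}=c_{j-\ell}-c_{j-\ell-1}+b_j\delta_{\ell1}$ for $\ell\le j$, where
$c_k=a_k+b_k-b_{k-1}$ and $b_{-1}=c_{-1}=0$. These are the entries listed in
\cite[Section~2.2]{ZGL}, where $c_k+b_{k+1}$ is called $\tilde c_k$.

\section{The bilateral preconditioning and the condition number}
\label{sec3}

Below, $\|\cdot\|$ is the Euclidean norm of a vector or sequence, or the spectral
norm of a matrix, and $\kappa_2(B)=\|B\|\,\|B^{-1}\|$. We write $B\succ0$ if $B$
is symmetric positive definite.

\subsection{The preconditioners}

Let $H_\beta=(h_{ij})_{i,j=1}^{N-1}$ be the Hankel matrix with antidiagonals
$g_2,\dots,g_{N-2},0,0,0,g_{N-2},\dots,g_2$, as in \cite[Section~3.1]{ZGL}.
That is,
\begin{equation}\label{eq3.1}
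h_{ij}=\bar g_{i+j}+\bar g_{2N-i-j},\qquad
\bar g_k=\begin{cases}g_k,&k\le N-2,\\0,&k\ge N-1.\end{cases}
\end{equation}
With the $\tau$-matrix $G_\tau=G_\beta-H_\beta$, the preconditioners are
\begin{equation}\label{eq3.2}
P_l=(\kappa G_\tau)^{-1/2}\otimes A_t+(\kappa G_\tau)^{1/2}\otimes I_t,\qquad
P_r=(\kappa G_\tau)^{1/2}\otimes I_t .
\end{equation}
The square roots exist by Theorem~\ref{th3.2} below.

\subsection{The condition number of the preconditioned matrix}

We begin with the temporal matrix. For $\bm v\in\mathbb R^{M-1}$, extended by
zero, and $s\in[0,1]$, define a sequence $\bm w(s)$ by
\begin{equation}\label{eq3.3}
w_i(s)=v_i-s\nabla v_i-\frac{s(1-s)}2\left(\nabla^2v_i+\delta_{i0}v_1\right)
\qquad(i\in\mathbb Z).
\end{equation}
This is the value at $i-s$ of the piecewise quadratic interpolant behind the L2
formula. The term $\delta_{i0}v_1$ comes from the different stencil on the first
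time interval.

\begin{lemma}\label{le3.1}
For every $s\in[0,1]$, we have $\|\bm w(s)\|\le\|\bm v\|$.
\end{lemma}

\begin{proof}
Put
\[
p_0=\tfrac12(1-s)(2-s),\qquad p_1=s(2-s),\qquad p_2=-\tfrac12s(1-s),
\]
and $z_i=p_0v_i+p_1v_{i-1}+p_2v_{i-2}$. Then $w_i(s)=z_i$ for $i\ne0$, while
$w_0(s)=p_2v_1$ and $z_0=0$. From $p_0+p_2=(1-s)^2=1-p_1$ we get
$p_1(p_0+p_2)=-4p_0p_2$. Squaring $p_0+p_1+p_2=1$ then gives
$p_0^2+p_1^2+p_2^2=1+6p_0p_2$. Hence, with $R_k=\sum_iv_iv_{i-k}$,
\[
\|\bm z\|^2=R_0+p_0p_2\,(6R_0-8R_1+2R_2)=\|\bm v\|^2+p_0p_2\|\nabla^2\bm v\|^2 .
\]
(This is the energy identity of the Beam--Warming scheme.) Since $p_0p_2\le0$
and $\nabla^2v_1=v_1$,
\[
\|\bm w(s)\|^2=\|\bm z\|^2+p_2^2v_1^2
\le\|\bm v\|^2+p_2(p_0+p_2)v_1^2\le\|\bm v\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th3.1}
For every $\alpha\in(0,1)$, we have $A_t+A_t^T\succ0$.
\end{theorem}

\begin{proof}
Let $\rho(r)=-F''(r)=\alpha(1-\alpha)r^{-1-\alpha}>0$, so that
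$F'(r)=\int_r^\infty\rho$. Integrating by parts in \eqref{eq2.1} gives
\[
a_k=\int_0^1s\,\rho(k+s)\,ds+\int_{k+1}^\infty\rho(r)\,dr,\qquad
b_k=\int_0^1\frac{s(1-s)}2\,\rho(k+s)\,ds .
\]
The second formula is the error term of the trapezoidal rule. Both hold also for
$k=0$, because $sF'(s)\to0$ as $s\to0$. Insert them in \eqref{eq2.6}. The
integrals over $(k+1,\infty)$ contribute
\[
\sum_{k\ge0}\nabla v_{j-k}\int_{k+1}^\infty\rho(r)\,dr
=\sum_{k\ge1}(v_j-v_{j-k})\int_0^1\rho(k+s)\,ds,
\]
since $\sum_{\ell=0}^{k-1}\nabla v_{j-\ell}=v_j-v_{j-k}$. Comparing with
\eqref{eq3.3}, we obtain the discrete Marchaud formula
\begin{equation}\label{eq3.4}
(L\bm v)_j=\sum_{k\ge0}\int_0^1\bigl[v_j-w_{j-k}(s)\bigr]\rho(k+s)\,ds
\qquad(1\le j\le M-1),
\end{equation}
in which $b_jv_1$ is part of the term $k=j$. The right-hand side converges
absolutely, as the bracket is bounded, and is $O(s)$ when $k=0$. Multiplying by
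$v_j$ and summing over $j$ gives
\[
\bm v^TL\bm v=\sum_{k\ge0}\int_0^1
\Bigl[\|\bm v\|^2-\sum_{j=1}^{M-1}v_jw_{j-k}(s)\Bigr]\rho(k+s)\,ds .
\]
Every bracket is nonnegative, by the Cauchy--Schwarz inequality and
Lemma~\ref{le3.1}. For $k\ge M$ it equals $\|\bm v\|^2$, because $w_i(s)=0$ for
$i<0$. Thus $\bm v^TL\bm v>0$ whenever $\bm v\ne\bm0$.
\end{proof}

Next we treat the spatial matrix. The following properties of its weights are
well known.

\begin{lemma}\label{le3.2}
For $\beta\in(1,2)$, we have $g_1<g_2<\cdots<0$ and $g_0+2\sum_{k=1}^ng_k>0$ for
all $n\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq2.3}, $g_0>0$ and $(2k+2+\beta)g_{k+1}=(2k-\beta)g_k$. So $g_1<0$,
and $0<g_{k+1}/g_k<1$ for $k\ge1$. The same recurrence gives, by induction on
$n$, the identity $g_0+2\sum_{k=1}^ng_k=(1-2n/\beta)g_n$. The two factors on the
right are both positive for $n=0$ and both negative for $n\ge1$.
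\end{proof}

The row-sum calculation in the next proof is due to Huang et
al.~\cite[Lemma~4.3]{HLNS}; see also \cite[Lemma~4]{LDH}.

\begin{theorem}\label{th3.2}
For every $\beta\in(1,2]$, we have $G_\tau\pm2H_\beta\succ0$. Consequently
$G_\tau\succ0$, and $E=G_\tau^{-1/2}H_\beta G_\tau^{-1/2}$ satisfies
$\|E\|<1/2$.
\end{theorem}

\begin{proof}
If $\beta=2$, then $H_\beta=0$ and $G_\tau=\operatorname{tridiag}(-1,2,-1)\succ0$.
Let $\beta<2$. At most one of the two terms of $h_{ij}$ in \eqref{eq3.1} is
nonzero, and both indices exceed $|i-j|$. By Lemma~\ref{le3.2}, all entries of
$H_\beta$ and all off-diagonal entries $g_{|i-j|}-h_{ij}$ of $G_\tau$ are
therefore nonpositive. For $B=G_\tau\pm2H_\beta$, the triangle inequality gives
\begin{align*}
B_{ii}-\sum_{j\ne i}|B_{ij}|
&\ge\sum_j(G_\tau)_{ij}+2\sum_jh_{ij}=\sum_j\left(g_{|i-j|}+h_{ij}\right)\\
&=g_0+\sum_{k\ge1,\ k\ne i}\bar g_k+\sum_{k\ge1,\ k\ne N-i}\bar g_k
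\ \ge\ g_0+2\sum_{k=1}^{N-2}g_k>0 .
\end{align*}
So $B$ is symmetric and strictly diagonally dominant with positive diagonal, and
hence $B\succ0$. Averaging over the two signs gives $G_\tau\succ0$, and a
congruence gives $I_x\pm2E\succ0$. As $E$ is symmetric, $\|E\|<1/2$.
\end{proof}

We can now prove the main result, which contains \cite[Theorem~3.4]{ZGL}.

\begin{theorem}\label{th3.3}
Let $\alpha\in(0,1)$, $\beta\in(1,2]$, $\kappa>0$ and $M,N\ge2$. Then the
matrices $\tilde{\mathcal M}$, $P_l$ and $P_r$ in \eqref{eq2.5} and \eqref{eq3.2}
are nonsingular, and
\[
\bigl\|P_l^{-1}\tilde{\mathcal M}P_r^{-1}-I\bigr\|<\frac12,\qquad
\kappa_2\bigl(P_l^{-1}\tilde{\mathcal M}P_r^{-1}\bigr)<3<2\sqrt3 .
\]
\end{theorem}

\begin{proof}
Let $K=(\kappa G_\tau)^{-1}\otimes A_t$. By Theorems~\ref{th3.1} and~\ref{th3.2},
$K+K^T=(\kappa G_\tau)^{-1}\otimes(A_t+A_t^T)\succ0$. Hence
$\|\bm y\|^2\le\bm y^T(I+K)\bm y\le\|\bm y\|\,\|(I+K)\bm y\|$ for all $\bm y$, so
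$I+K$ is nonsingular and $\|(I+K)^{-1}\|\le1$. Directly from the definitions,
\[
P_l=P_r(I+K),\qquad \tilde{\mathcal M}=P_lP_r+(\kappa H_\beta)\otimes I_t .
\]
Since $P_r\succ0$, both preconditioners are nonsingular, and
\begin{equation}\label{eq3.5}
P_l^{-1}\tilde{\mathcal M}P_r^{-1}=I+(I+K)^{-1}(E\otimes I_t).
\end{equation}
The last term has norm at most $\|E\|<1/2$. All singular values of
$P_l^{-1}\tilde{\mathcal M}P_r^{-1}$ therefore lie in $(1/2,3/2)$, which proves
the remaining claims.
\end{proof}

\begin{remark}
For a nonsymmetric matrix, a small condition number alone does not imply fast
convergence of GMRES. The first inequality of Theorem~\ref{th3.3} does. The
residuals of Richardson's iteration for the preconditioned system are
$\bm r^{(k)}=(I-P_l^{-1}\tilde{\mathcal M}P_r^{-1})^k\bm r^{(0)}$, so
$\|\bm r^{(k)}\|\le2^{-k}\|\bm r^{(0)}\|$. GMRES applied to the same system
satisfies this bound as well, by its minimal residual property.
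\end{remark}

\begin{remark}
On a rectangle, as in \cite[Example~3]{ZGL}, each of $G_\beta$, $G_\tau$ and
$H_\beta$ is replaced by the Kronecker sum of its one-dimensional versions, with
the same positive constant weights for all three. Such sums preserve
$G_\tau\pm2H_\beta\succ0$, so Theorem~\ref{th3.3} holds there with the same
proof.
\end{remark}

\section{Concluding remarks}
\label{sec4}

We have derived the condition number theorem of \cite{ZGL} from two identities
and one row sum. Identity \eqref{eq3.4} reduces the positivity of the temporal
matrix to Lemma~\ref{le3.1}, in which $\alpha$ does not appear. This is why the
threshold $0.3624$ disappears. Identity \eqref{eq3.5} then shows that the
preconditioned all-at-once matrix is at least as close to the identity as the
preconditioned spatial matrix $I_x+E$. The result covers the experiments with
$\alpha=0.9$ in \cite{ZGL}, which lay outside the theory given there. We do not
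claim that the constant $3$ is sharp; the condition numbers tabulated in
\cite{ZGL} for the preconditioned matrix are at most $1.42$. The proof of
Lemma~\ref{le3.1} uses the uniformity of the time grid, and graded meshes would
need a further argument.

\end{document}
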